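# Worst-Case Variation With Respect to Large Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— Output weights of networks computing binary classifiers exactly are studied under the sole assumption that the dictionary of computational units is large. Largeness is measured by an arbitrary product distribution on the classifiers on $m$ points. It is proven that if a dictionary has probability at least $\delta\le 1/2$, then every classifier in its span has variation at most $(Cr)^{r/2}\sqrt m$. Here $r$ is the largest number of labels that can be guessed simultaneously with probability at least $\delta$, and $C$ is an absolute constant. The estimate is shown to be optimal, up to the value of $C$, for every distribution and every such $\delta$. In particular, containing a fraction $2^{-r}$ of all classifiers guarantees polynomially bounded output weights if and only if $r=O(\ln m/\ln\ln m)$.**

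***Index Terms*— Binary classification, dictionaries of computational units, entropy, ill-conditioned matrices, lattices, variational norms.**

## I. Introduction

SHALLOW networks with many standard types of units can represent all functions on a finite domain [1]. Whether a representation is usable depends on its output weights, because large weights amplify errors. The least $l_1$-norm of output weights with which a dictionary $G$ represents a function is called the $G$-variation of the function [2], [3].

Kůrková and Sanguineti [4] studied this norm for classifiers drawn from a product distribution on a domain with $m$ points. In the uniform case, their estimates imply that most classifiers have variation at least of order $\sqrt{m/\ln\operatorname{card}G}$. Thus, small weights require a large dictionary. At the end of [4, Sec. V], they remarked that largeness alone need not make all variations small. This leaves a quantitative question. *What does the size of a dictionary guarantee?* More generally, if a random task belongs to $G$ with probability $\delta$, how large can the weights needed for the other representable tasks be?

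Without an assumption on size, the answer is classical. Cramer's rule and Hadamard's inequality give the upper bound $m^{m/2+1}$. Alon and Vu [5], building on work of Håstad [6], constructed sign matrices showing that this is sharp up to an exponential factor. Their matrices are the standard source of flat $0/1$-polytopes [7] and of bad condition numbers for Frank–Wolfe methods [8]. However, the corresponding dictionaries contain only $m$ of the $2^m$ classifiers. To our knowledge, the dependence on the size of the dictionary has not been studied.

In this paper, we determine this dependence for all product distributions. We prove that the worst variation lies between
$$(cr)^{r/2}\sqrt m\qquad\text{and}\qquad(Cr)^{r/2}\sqrt m,$$
where $c,C>0$ are absolute constants and $r$ is the largest number of points whose labels can all be guessed with probability at least $\delta$. For a dictionary with $2^{m-r}$ elements, the dimension $m$ in the classical estimate is thus replaced by $r$, and the size of the domain contributes only the factor $\sqrt m$.

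By duality, the upper bound concerns linear forms that are small with probability $\delta$. Such forms are the subject of inverse Littlewood–Offord theory [9]–[11]. The theorems of [9] and [10] treat polynomially small probabilities and allow exceptional coordinates, so we derive the structural information that we need directly. We combine the Fourier method of Halász [12] with a theorem of Freiman type, as in [10]. Our external tools are a theorem of Gowers, Green, Manners, and Tao [13] and a lattice estimate of Regev and Stephens-Davidowitz [14], made unconditional by Klartag and Lehec [15]. These lead to a bound with an unspecified exponent. We obtain the exponent $r/2$ by estimating the entropy of a sum of random elements of the dictionary. Such sums were used for counting subset sums in [16] and [17].

Section II fixes notation. Section III relates variation to rational subspaces. Section IV constructs suitable subspaces for dictionaries of large probability. Section V gives the matching upper and lower bounds and their consequences. Sections VI and VII contain a summary and a discussion.

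## II. Preliminaries

Let $X=\{x_1,\dots,x_m\}$. We identify real functions on $X$ with vectors in $\mathbb R^m$, equipped with the Euclidean norm $\|\cdot\|$. The set of *classifiers* is $\mathcal B(X):=\{-1,1\}^m$. For a finite dictionary $G$ and $f\in\operatorname{span}G$, the *$G$-variation* is
$$\|f\|_G:=\min\Big\{\sum_{g\in G}|w_g|\ \Big|\ f=\sum_{g\in G}w_gg\Big\}=\max_{u\in G^\circ}\langle u,f\rangle,\tag{1}$$
where $G^\circ:=\{u\mid |\langle u,g\rangle|\le1\text{ for all }g\in G\}$. The second equality is linear programming duality.

For $p\in[0,1]^m$, let $\rho_p$ be the distribution on $\mathcal B(X)$ with independent labels and $\Pr(f(x_i)=1)=p_i$. Put $\lambda_i:=-\ln\max\{p_i,1-p_i\}$, and order $X$ so that $\lambda_1\le\dots\le\lambda_m\le\ln2$. For $0<\delta\le1/2$, put $L:=\ln(1/\delta)$ and
$$r=r(p,\delta):=\max\{n\le m\mid\lambda_1+\dots+\lambda_n\le L\}.$$
Then $r\ge1$, and $r$ is the number of guessable labels described above. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

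The determinant of a lattice is its covolume in its own span, and $\det\{0\}=1$. A sublattice $\Gamma\subseteq\Lambda$ is *primitive* if $\Gamma=\Lambda\cap\operatorname{span}\Gamma$. A subspace $E\subseteq\mathbb R^m$ is *rational* if it is spanned by integer vectors. We denote the orthogonal projection onto $E$ by $P_E$ and put
$$\Delta(E):=\det(E\cap\mathbb Z^m)\ge1,\qquad \Delta_u(E):=\Delta(E)\sqrt{1+\operatorname{dist}(u,E)^2}.$$
We use four standard facts.

- **(L1)** If $\Gamma$ is primitive in $\Lambda$, then the projection $\Lambda/\Gamma$ of $\Lambda$ onto $\Gamma^\perp$ is a lattice with determinant $\det\Lambda/\det\Gamma$.
- **(L2)** For rational $E$, the lattice $P_E\mathbb Z^m$ is dual to $E\cap\mathbb Z^m$, so its determinant is $1/\Delta(E)$.
- **(L3)** If squared lengths are measured by a positive definite form $Q(x)=\|x\|^2+\alpha\langle v,x\rangle^2$, then a lattice $\Gamma$ with span $W$ has determinant $\det_Q\Gamma=\det\Gamma\,\sqrt{1+\alpha\|P_Wv\|^2}$.
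- **(L4)** Let $\theta(\Lambda):=\sum_{x\in\Lambda}e^{-\pi\|x\|^2}$. By Poisson summation, $\sum_{x\in\Lambda}e^{-\pi\|x-y\|^2}\le\theta(\Lambda)$ for every $y$.

Entropy $H$ is taken with natural logarithms. For $q\in[0,1]$ and $0<\gamma\le1$, concavity of the logarithm and the inequality $\ln t\le t-1$ give
$$q\ln\frac\gamma q+(1-q)\ln\frac1{1-q}\le\ln\Big[\big(\sqrt{\gamma q}+\sqrt{1-q}\big)^2\Big]\le2\sqrt{\gamma q(1-q)}.\tag{2}$$
In particular, a Bernoulli variable with mean $q$ has entropy at most $2\sqrt q$.

## III. Variation and Rational Subspaces

In this section, we reduce estimates of variation to the search for rational subspaces close to the elements of $G^\circ$. The first proposition is Cramer's rule applied inside such a subspace. We use the convention $0^0=1$.

*Proposition 3.1:* Let $G\subseteq\mathcal B(X)$, $u\in G^\circ$, and $f\in[-1,1]^m\cap\operatorname{span}G$. For every rational subspace $E$ of dimension $K$,
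$$|\langle u,f\rangle|\le\sqrt{2m}\,(4K)^{K/2}\Delta_u(E)^2.$$

*Proof:* For $K=0$, this follows from the Cauchy–Schwarz inequality. Otherwise, let the columns of the $m\times K$ matrix $M$ form a basis of $E\cap\mathbb Z^m$. Its $K\times K$ minors $\det M_I$ are integers, and their squares sum to $\Delta(E)^2$. For every $m\times K$ matrix $F$ with entries in $[-1,1]$, the Cauchy–Binet formula and Hadamard's inequality therefore give
$$|\det M^TF|\le\sum_I|\det M_I|\,|\det F_I|\le K^{K/2}\Delta(E)^2.\tag{3}$$

Choose $g_1,\dots,g_j\in G$ whose images under $M^T$ form a basis of $M^T(\operatorname{span}G)$. Complete these images to a basis of $\mathbb R^K$ by images of other classifiers. The determinant of this basis is a nonzero integer. By Cramer's rule and (3),
$$M^Tf=\sum_{l\le j}w_lM^Tg_l,\qquad|w_l|\le K^{K/2}\Delta(E)^2.$$
The vector $f-\sum_lw_lg_l$ is orthogonal to $E$ and has norm at most $\sqrt m(1+\|w\|_1)$. Hence,
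$$|\langle u,f\rangle|\le(1+\|w\|_1)\big(1+\sqrt m\operatorname{dist}(u,E)\big).$$
The first factor is at most $(K+1)K^{K/2}\Delta(E)^2\le(4K)^{K/2}\Delta(E)^2$. The second is at most $\sqrt{2m}\,(1+\operatorname{dist}(u,E)^2)$. □

To find subspaces, we use a converse to Minkowski's theorem. A lattice is *stable* if its determinant is $1$ and all its sublattices have determinant at least $1$. By [14, Th. 6.7], the covering radius of a stable lattice of rank $n$ is at most $C\sqrt n$ times the largest isotropic constant of a symmetric convex body of dimension at most $n$. Isotropic constants are uniformly bounded by [15]. This gives the following theorem.

*Theorem 3.2 ([14], [15]):* Every stable lattice of rank $n$ has covering radius at most $C\sqrt n$.

The next consequence is obtained by the method of [14].

*Corollary 3.3:* Every lattice $\Lambda$ of rank $n$ has a primitive sublattice $\Gamma$, possibly $\{0\}$, such that $\theta(\Lambda)\le e^{Cn}/\det\Gamma$.

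*Proof:* First, let $\Lambda$ be stable. Its Voronoi cell $D$ is symmetric, has volume $1$, and lies in the ball of radius $C\sqrt n$. For $0<\alpha\le1$, averaging the integrands at $y$ and $-y$ gives
$$\alpha^{-n}=\sum_{x\in\Lambda}\int_De^{-\pi\alpha^2\|x+y\|^2}dy\ge\theta(\alpha\Lambda)\int_De^{-\pi\alpha^2\|y\|^2}dy\ge\theta(\alpha\Lambda)e^{-Cn}.$$
By monotonicity, $\theta(\alpha\Lambda)\le e^{Cn}\max\{1,\alpha^{-n}\}$ for every $\alpha>0$.

A general lattice has a canonical filtration $\{0\}=\Lambda_0\subset\dots\subset\Lambda_l=\Lambda$ by primitive sublattices [14, Sec. 2]. Each quotient $\Lambda_j/\Lambda_{j-1}$ is $\alpha_j$ times a stable lattice of some rank $n_j$, and $\alpha_1<\dots<\alpha_l$. By (L4),
$$\theta(\Lambda)\le\prod_j\theta(\Lambda_j/\Lambda_{j-1})\le e^{Cn}\prod_{\alpha_j<1}\alpha_j^{-n_j}.$$
By (L1), the last product is the reciprocal of the determinant of a member of the filtration. □

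We also need two results from additive combinatorics. Part 1) below is the Balog–Szemerédi–Gowers theorem [18, Sec. 2.5], and part 2) is [13, Th. 1.3].

*Theorem 3.4:* Let $A\subset\mathbb Z^d$ be finite and nonempty, and let $\kappa\ge2$.

1) If at least $|A|^2/\kappa$ pairs in $A\times A$ have their sums in a set of size at most $\kappa|A|$, then some $A'\subseteq A$ satisfies $|A'|\ge\kappa^{-C}|A|$ and $|A'+A'|\le\kappa^C|A'|$.
2) If $|A+A|\le\kappa|A|$, then some subset of $A$ of size at least $\kappa^{-C}|A|$ has affine dimension at most $C\ln\kappa$.

We apply these tools to a segment that often passes close to integer points.

*Lemma 3.5:* Let $v\in\mathbb R^d$ and $R\ge1$. Suppose that
$$T:=\{\tau\in[-1,1]\mid\operatorname{dist}(\tau v,\mathbb Z^d)^2\le R\}$$
has Lebesgue measure at least $e^{-R}$. Then some rational subspace $F\subseteq\mathbb R^d$ satisfies $\dim F\le CR$ and $\Delta_v(F)\le e^{CR}$.

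*Proof:* Put $U:=\|v\|$. If $U\le1$, take $F=\{0\}$. Suppose that $U>1$. For real $\tau$, write $\tau v=z(\tau)+y(\tau)$ with $z(\tau)\in\mathbb Z^d$ and $y(\tau)\in[-1/2,1/2)^d$. Let $A:=z(T)$. The elements of $T$ with a given image lie in an interval of length $2\sqrt R/U$. Thus,
$$|A|\ge Ue^{-2R}.\tag{4}$$

For each $a\in A$, fix $\tau_a\in T$ with $z(\tau_a)=a$. Put $I(\tau):=\{i\mid|y_i(\tau)|\ge1/8\}$, so that $|I(\tau)|\le64\|y(\tau)\|^2$. Let $a,b$ be independent and uniform in $A$, and put $q_i:=\Pr(i\in I(\tau_a))$. The set $I(\tau_a)\cap I(\tau_b)$ contains $i$ with probability $q_i^2$. By (2), its entropy is at most $2\sum_iq_i\le128R$. It therefore equals some fixed set $I_0$, with $|I_0|\le64R$, for at least $e^{-128R}|A|^2$ pairs $(a,b)$.

Consider such a pair. Let $\sigma$ be an integer multiple of $1/(4U)$ nearest to $\tau_a+\tau_b$. There are at most $18U$ possible values of $\sigma$. Moreover, $\|y(\sigma)\|\le2\sqrt R+1/8$, so $|I(\sigma)|\le576R$. The integer vector
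$$a+b-z(\sigma)=y(\sigma)-y(\tau_a)-y(\tau_b)+(\tau_a+\tau_b-\sigma)v$$
has entries in $\{-1,0,1\}$. Outside $I(\sigma)\cup I_0$, its entries have absolute value at most $1/8+1/8+1/2+1/8<1$, so they vanish. By (4), the pairs under consideration thus have at most $18U\cdot3^{640R}\le e^{CR}|A|$ distinct sums.

Both parts of Theorem 3.4, together with (4), now give a set $A'\subseteq A$ with $|A'|\ge Ue^{-CR}$ and $\dim\operatorname{span}A'\le CR$. Consider the positive definite form
$$Q(z):=\|z\|^2-\frac{\langle v,z\rangle^2}{1+U^2}=\min_{\tau\in\mathbb R}\big(\|z-\tau v\|^2+\tau^2\big).$$
It is at most $R+1$ on $A'$. Apply Corollary 3.3 to $\mathbb Z^d\cap\operatorname{span}A'$ equipped with $Q$. We obtain a rational subspace $F\subseteq\operatorname{span}A'$ such that
$$e^{-\pi(R+1)}|A'|\le\frac{e^{CR}}{\det_Q(F\cap\mathbb Z^d)}=\frac{e^{CR}\sqrt{1+U^2}}{\Delta_v(F)},$$
where the equality follows from (L3). Since $|A'|\ge Ue^{-CR}$ and $U>1$, the statement follows. □

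## IV. Probabilistic Estimates

In this section, we construct the subspaces required by Proposition 3.1. We fix $G\subseteq\mathcal B(X)$ with $\rho_p(G)\ge\delta$ and assume that $r<m$.

Put $\lambda:=\lambda_{r+1}$. By maximality of $r$,
$$\ln2\le L<\lambda_1+\dots+\lambda_{r+1}\le2r\lambda\le2r.\tag{5}$$
For $i>r$, the number $p_i$ lies in $[1-e^{-\lambda},e^{-\lambda}]$. As $\rho_p(G)$ is affine in each $p_i$, we can move these numbers one at a time to endpoints of this interval without decreasing $\rho_p(G)$. Changing the sign of a coordinate in all functions does not affect variations. Hence, we may assume throughout this section that
$$p_i=1-e^{-\lambda_i}\le\min\{\lambda,1/2\}\ \text{ for all }i,\qquad\lambda_i=\lambda\ \text{ for }i>r.$$
Then $p_i(1-p_i)\ge\lambda/4$ for $i>r$. The nonnegative numbers $\lambda-\lambda_i$ have sum less than $(r+1)\lambda-L$. So every set $J$ of coordinates satisfies
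$$\sum_{i\in J}\lambda_i-L\ge(|J|-r-1)\lambda.\tag{6}$$

*Proposition 4.1:* For every $u\in G^\circ$, there is a rational subspace $E_0$ with $\dim E_0\le Cr$ and $\Delta_u(E_0)\le e^{Cr}$.

*Proof:* Let $v:=(u_{r+1},\dots,u_m)$, and let $f$ have distribution $\rho_p$. Since $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$,
$$\big|\mathbb Ee^{\mathrm i\pi\tau\langle u,f\rangle}\big|=\prod_{i=1}^m\big(1-4p_i(1-p_i)\sin^2(\pi\tau u_i)\big)^{1/2}\le e^{-2\lambda\operatorname{dist}(\tau v,\mathbb Z^{m-r})^2}.$$
The Fejér kernel
$$\int_{-1}^1(1-|\tau|)e^{\mathrm i\pi\tau t}d\tau=\Big(\frac{\sin(\pi t/2)}{\pi t/2}\Big)^2$$
is nonnegative and exceeds $1/3$ on $[-1,1]$. Take its expectation at $t=\langle u,f\rangle$. With $R:=6r$ and $T$ as in Lemma 3.5, we get from (5)
$$\delta/3\le\operatorname{meas}T+2e^{-2\lambda R}\le\operatorname{meas}T+2\delta^6.$$
Thus, $\operatorname{meas}T\ge\delta/4\ge\delta^3\ge e^{-R}$. Take $E_0:=\mathbb R^r\oplus F$, where $F$ is given by Lemma 3.5. □

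Propositions 3.1 and 4.1 bound the variation by $(2r)^{Cr}\sqrt m$. To find the correct exponent, we pass to a subspace of $E_0$.

Let $g$ have distribution $\rho_p$ conditioned on $G$, and let $Y\in\{0,1\}^m$ have coordinates $Y_i:=(1+g(x_i))/2$. For $s\ge1$, let $S$ be the sum of $N:=\lceil s^2/\lambda\rceil\le2s^2/\lambda$ independent copies of $Y$. The next lemma shows that, in every projection of $S$, conditioning on $G$ costs at most $r+1$ degrees of freedom. The choice of coordinates in its proof follows Odlyzko [19].

*Lemma 4.2:* Every orthogonal projection $P$ of rank $n$ satisfies
$$H(PS)\ge(n-r-1)\ln s-2n.$$

*Proof:* Choose a set $J$ of $n$ coordinates for which the corresponding columns of $P$ are linearly independent. Reveal the coordinates in an order that puts $J$ last. Let $q_i$ be the conditional probability of $Y_i=1$ given the preceding coordinates of $Y$. Let $d_i\ge0$ be the expected relative entropy of Bernoulli$(q_i)$ with respect to Bernoulli$(p_i)$. The chain rule gives
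$$\sum_id_i=\ln\frac1{\rho_p(G)}\le L.$$
Put $\beta_i:=\max\{0,(\lambda_i-d_i)/\lambda\}\in[0,1]$. By (6),
$$\sum_{i\in J}\beta_i\ge n-r-1.\tag{7}$$

Let $H_i$ be the conditional entropy of $S_i$ given the preceding coordinates of all $N$ copies of $Y$. The vector $PS$ and the coordinates of $S$ outside $J$ together determine $S$. Since conditioning does not increase entropy,
$$H(PS)\ge H(S_J\mid S_{J^c})\ge\sum_{i\in J}H_i.$$
By (7), it suffices to prove $H_i\ge\beta_i\ln s-2$. We may assume that $\beta_i>0$, and hence that $p_i>0$.

Apply (2) with $q=q_i$ and $\gamma=p_i/(1-p_i)\le\min\{1,2\lambda\}$. The expectation of its left-hand side is $\lambda_i-d_i$. With $\nu_i:=\mathbb E\,q_i(1-q_i)$, we obtain $\lambda\beta_i\le2\sqrt{2\lambda\nu_i}$. Therefore,
$$N\nu_i\ge s^2\beta_i^2/8.\tag{8}$$

Given the preceding coordinates of all copies, $S_i$ is a sum of independent Bernoulli variables. Its conditional variance $Z$ is a sum of $N$ independent copies of $q_i(1-q_i)$. By Fourier inversion, each atom of its conditional distribution is at most $\int_{-1/2}^{1/2}e^{-8Zt^2}dt\le\min\{1,Z^{-1/2}\}$. Hence,
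$$H_i\ge\tfrac12\,\mathbb E\ln\frac{1+Z}2.$$
Using $t^\xi\le1-(1-t)\xi$ for $t\in(0,1]$ and $\xi\in[0,1]$, we get
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,t^Z\,dt\le\int_0^1e^{-(1-t)N\nu_i}dt\le\frac1{N\nu_i}.$$
Jensen's inequality and (8) give $H_i\ge\frac12\ln(N\nu_i/2)\ge\ln(s\beta_i/4)$. As $H_i\ge0$, it follows that
$$H_i\ge\beta_iH_i\ge\beta_i\ln s+\beta_i\ln(\beta_i/4)\ge\beta_i\ln s-2.\qquad\square$$

To control the spread of $PS$, we use Talagrand's inequality in the form given in [20, Cor. 4.10].

*Theorem 4.3 (Talagrand):* For every product measure on $[0,1]^m$, every convex $1$-Lipschitz function $\phi$ with median $\mu$, and every $t>0$,
$$\Pr(|\phi-\mu|\ge t)\le4e^{-t^2/4}.$$

*Proposition 4.4:* There are absolute constants $C_1,C_2\ge1$ such that, for every $u\in G^\circ$ and $s\ge1$, some rational subspace $E$ of dimension $K\le C_1r$ satisfies
$$s^K\Delta_u(E)\le e^{C_2r}s^{r+1}.$$

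*Proof:* Let $E_0$ be given by Proposition 4.1. Put $n:=\dim E_0\le C_1r$ and $P:=P_{E_0}$. Define $b>0$ and a quadratic form on $E_0$ by
$$b^2:=\frac{1+e^L\operatorname{dist}(u,E_0)^2}{\lambda},\qquad Q(x):=\|x\|^2+\frac{\langle u,x\rangle^2}{b^2}.$$
By (5) and Proposition 4.1,
$$1+\operatorname{dist}(u,E_0)^2\le b^2\le e^{Cr}.\tag{9}$$

We first show that
$$\mathbb E\,Q(PS-\mathbb EPS)\le Cs^2r.\tag{10}$$
The function $\phi(y):=\|P(y-p)\|$ is convex and $1$-Lipschitz. Under the unconditioned product measure on $\{0,1\}^m$, its second moment is $\sum_iP_{ii}p_i(1-p_i)\le\lambda n$. So its median satisfies $\mu^2\le2\lambda n$. Conditioning on $G$ multiplies probabilities by at most $e^L$. By Theorem 4.3,
$$\Pr(\phi(Y)\ge\mu+t)\le\min\{1,4e^{L-t^2/4}\}.$$
Integrating and using (5), we obtain
$$\mathbb E\|P(Y-\mathbb EY)\|^2\le\mathbb E\phi(Y)^2\le C(\lambda n+L)\le C\lambda r.$$

Since $u\in G^\circ$, the variable $\langle u,Y\rangle$ lies in an interval of length $1$. Comparison with the product measure also gives
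$$\operatorname{Var}\langle u-Pu,Y\rangle\le\mathbb E\langle u-Pu,Y-p\rangle^2\le\tfrac14e^L\operatorname{dist}(u,E_0)^2.$$
As $\langle u,PY\rangle=\langle u,Y\rangle-\langle u-Pu,Y\rangle$, we get $\operatorname{Var}\langle u,PY\rangle\le\lambda b^2$. Adding the variances of $N\le2s^2/\lambda$ independent copies proves (10).

The vector $PS$ takes values in the lattice $\Lambda:=P\mathbb Z^m$. Compare its distribution with the distribution on $\Lambda$ proportional to $e^{-\pi Q(x-\mathbb EPS)/s^2}$. Nonnegativity of relative entropy, (10), and (L4) give
$$H(PS)\le Cr+\ln\sum_{x\in\Lambda}e^{-\pi Q(x)/s^2}.$$
Apply Corollary 3.3 with the form $Q/s^2$. The last sum is at most $e^{Cn}s^{n-K}/\det_Q\Gamma$ for a primitive sublattice $\Gamma\subseteq\Lambda$ of some rank $n-K$. Together with Lemma 4.2, this yields
$$s^K\det\nolimits_Q\Gamma\le e^{Cr}s^{r+1}.\tag{11}$$

Let $W:=\operatorname{span}\Gamma$ and $E:=E_0\cap W^\perp$. The matrix $P$ has rational entries, so $E$ is a rational subspace of dimension $K\le n$. As $P_E\mathbb Z^m=\Lambda/\Gamma$, facts (L1) and (L2) give $\Delta(E)=\Delta(E_0)\det\Gamma$. By (9),
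$$1+\operatorname{dist}(u,E)^2=1+\operatorname{dist}(u,E_0)^2+\|P_Wu\|^2\le b^2\Big(1+\frac{\|P_Wu\|^2}{b^2}\Big).$$
Hence, (L3) gives $\Delta_u(E)\le b\,\Delta(E_0)\det_Q\Gamma\le e^{Cr}\det_Q\Gamma$. The statement now follows from (11). □

## V. Guarantees Provided by Large Dictionaries

In this section, we prove the upper bound on variation, show that it is attained, and derive consequences. The distribution $\rho_p$ is again arbitrary.

*Theorem 5.1:* Let $p\in[0,1]^m$, $0<\delta\le1/2$, and $r=r(p,\delta)$. If $G\subseteq\mathcal B(X)$ satisfies $\rho_p(G)\ge\delta$, then every $f\in[-1,1]^m\cap\operatorname{span}G$ satisfies
$$\|f\|_G\le(Cr)^{r/2}\sqrt m.$$

*Proof:* If $r=m$, use (1) and Proposition 3.1 with $E=\mathbb R^m$. Otherwise, make the reductions of Section IV and let $u\in G^\circ$. Apply Proposition 4.4 with $s:=(4C_1r)^{1/4}$. Since $K\le C_1r$, we have $(4K)^{K/2}\le s^{2K}$. By Proposition 3.1,
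$$|\langle u,f\rangle|\le\sqrt{2m}\,\big(s^K\Delta_u(E)\big)^2\le\sqrt{2m}\,e^{2C_2r}(4C_1r)^{(r+1)/2}\le(Cr)^{r/2}\sqrt m.$$
The statement follows from (1). □

For the lower bound, we use the matrices of Alon and Vu.

*Theorem 5.2 ([5]):* There is $c_0>0$ such that, for every $n\ge1$, some invertible $n\times n$ matrix with entries $\pm1$ has an inverse with an entry of absolute value at least $(c_0n)^{n/2}$.

We place such a matrix on the most predictable points. A single unit couples it to the remaining points, which multiplies its effect by about $\sqrt m$.

*Theorem 5.3:* Let $p\in[0,1]^m$, $0<\delta\le1/2$, and $r=r(p,\delta)$. There are $G\subseteq\mathcal B(X)$ and $f\in\mathcal B(X)$ such that $\rho_p(G)\ge\delta$, $\operatorname{span}G=\mathbb R^m$, and
$$\|f\|_G\ge(cr)^{r/2}\sqrt m.$$
If $r\ge3$, this inequality holds for at least $2^{m-1}$ classifiers $f$.

*Proof:* Put $n:=r-1$ if $r\ge3$, and $n:=0$ otherwise. Let $l:=m-n$ and $t:=1+\sqrt{2rl}$. Then $l\ge m/r$ and $2\le t\le3\sqrt{rl}$, so
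$$l/t\ge\sqrt m/(3r).\tag{12}$$
Choosing signs successively, we find $\eta\in\{-1,1\}^l$ with $|\sum_i\eta_i(2p_{n+i}-1)|\le1$. Let
$$A:=\{h\in\{-1,1\}^l\mid|\langle\eta,h\rangle|\le t\}.$$
By Chebyshev's inequality, the last $l$ labels form an element of $A$ with probability at least $1-1/(2r)\ge2^{-1/r}$. For each $i$, there is $h$ with $|\sum_{j\ne i}\eta_jh_j|\le1$. Thus, $A$ contains two elements differing only in coordinate $i$, and the differences of elements of $A$ span $\mathbb R^l$.

If $r\le2$, take $G:=A$. Then $\rho_p(G)\ge1/2$ and $\eta/t\in G^\circ$. By (1) and (12), $\|\eta\|_G\ge\sqrt m/6$.

Let $r\ge3$. Let $B$ be an $n\times n$ matrix from Theorem 5.2, with rows $b_1,\dots,b_n$. Permute its rows so that the large entry of $B^{-1}$ lies in the last column. Then change signs of its columns so that $b_1$ is a most probable labeling of $x_1,\dots,x_n$. Define
$$G:=\big(\{b_1,\dots,b_{n-1}\}\times A\big)\cup\{(b_n,\eta)\}.$$
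The span of $G$ contains $\{0\}\times\mathbb R^l$. Since $B$ is invertible, this span is $\mathbb R^m$. The ordering of the $\lambda_i$ gives $\lambda_1+\dots+\lambda_{r-1}\le(r-1)L/r$. Hence,
$$\rho_p(G)\ge\rho_p(\{b_1\}\times A)\ge e^{-(r-1)L/r}\,2^{-1/r}\ge\delta.$$

Let $y$ solve $By=(0,\dots,0,-l/t)^T$, and put $u:=(y,\eta/t)$. For $j<n$ and $h\in A$, we have $|\langle u,(b_j,h)\rangle|=|\langle\eta,h\rangle|/t\le1$. Also, $\langle u,(b_n,\eta)\rangle=0$. Thus, $u\in G^\circ$. By (12), some coordinate of $u$ satisfies
$$|u_i|\ge\frac{\sqrt m}{3r}\big(c_0(r-1)\big)^{(r-1)/2}\ge(cr)^{r/2}\sqrt m.$$
Of any two classifiers differing only at $x_i$, at least one satisfies $|\langle u,f\rangle|\ge|u_i|$. The statement follows from (1). □

Theorems 5.1 and 5.3 show that, up to the values of the constants, the distribution and the probability level affect the worst variation only through $r$. For the uniform distribution, they answer the question about size.

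*Corollary 5.4:* For integers $1\le r\le m$, let $V(m,r)$ be the maximum of $\|f\|_G$ over all $G\subseteq\mathcal B(X)$ with $\operatorname{card}G\ge2^{m-r}$ and all $f\in\mathcal B(X)\cap\operatorname{span}G$. Then
$$(cr)^{r/2}\sqrt m\le V(m,r)\le(Cr)^{r/2}\sqrt m.$$
Consequently, $V(m,r)$ is polynomially bounded in $m$ if and only if $r=O(\ln m/\ln\ln m)$. For fixed $\alpha>0$ and $r=\lfloor\alpha\ln m/\ln\ln m\rfloor$,
$$V(m,r)=m^{(1+\alpha)/2+o(1)}.$$

*Proof:* Take $p_i=1/2$ and $\delta=2^{-r}$ in Theorems 5.1 and 5.3. The last two statements follow from $\ln V(m,r)=\frac12\ln m+\frac12r\ln r+O(r)$. □

For example, any spanning dictionary containing a fixed positive fraction of $\mathcal B(X)$ computes all classifiers with output weights of $l_1$-norm $O(\sqrt m)$. In contrast, Theorem 5.3 with $r=\lfloor\log_2m\rfloor$ gives a spanning dictionary containing at least a fraction $1/m$ of $\mathcal B(X)$ for which half of all classifiers have variation at least $m^{(1/2-o(1))\log_2\log_2m}$.

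The upper bound also applies to small dictionaries of real-valued units, provided that they compute a random task cheaply with some probability.

*Corollary 5.5:* Let $G\subset\mathbb R^m$ be finite, and let $A_t$ be the set of classifiers with $G$-variation at most $t$. If $\rho_p(A_t)\ge\delta$, where $0<\delta\le1/2$, then every classifier $f\in\operatorname{span}A_t$ satisfies
$$\|f\|_G\le t\,(Cr)^{r/2}\sqrt m,\qquad r=r(p,\delta).$$

*Proof:* The triangle inequality gives $\|f\|_G\le t\|f\|_{A_t}$. Apply Theorem 5.1 to $A_t$. □

Taking $t=1$ and the dictionary from Theorem 5.3 shows that this estimate is also optimal up to the value of $C$.

## VI. Conclusion

We determined how large the output weights of an exact representation can be when only the size, or the prior probability, of the dictionary is known. For every product distribution, the worst variation equals $r^{r/2}e^{O(r)}\sqrt m$, where $r$ counts the labels that can be guessed at the given probability level. Up to a factor exponential in $r$, no dictionary is worse than one built from an ill-conditioned sign matrix on the most predictable points and one linear constraint on the others. The case $r=m$ recovers the classical order of magnitude for dictionaries of unrestricted size.

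## VII. Discussion

In [4], bias in the distribution is favorable, since it makes a random task correlated with a fixed function. For guarantees covering all representable tasks, bias has the opposite effect, because it increases $r$. Let $\delta=1/2$, let all $p_i$ equal $a$, and let $m\ge1/a$. As $a\to0$, our theorems show that the worst variation is $\sqrt m\,(1/a)^{(\ln2+o(1))/(2a)}$. For $a=1/2$, it is of order $\sqrt m$.

The proofs do not give the best values of $c$ and $C$, so a gap exponential in $r$ remains. For $\delta>1/2$, the upper bound for $\delta=1/2$ still applies, but we do not claim that it is sharp. The lower bound concerns exact computation and specially constructed dictionaries. Approximate computation and particular types of units may admit much better estimates.

Independence of the labels is used throughout Section IV. It would be of interest to know which quantity replaces $r$ when the labels are dependent.
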